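# Tight Bounds between Switching Regret and Adaptive Regret for Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Switching regret adds up the regrets on the segments of an unknown segmentation. Pasteris et al. (2024) and Yang et al. (2026) showed that it avoids the $\log T$ overhead of strongly adaptive regret, which controls the worst segment. We determine how far the sum can be strengthened towards the maximum, in full-information online convex optimization with bounded gradients, a bounded domain and a known horizon $T$. We take the $\ell_p$ norm of the positive parts of the segment regrets and compare it with the bound available when the segmentation is known. For every $p$ and $T$, we find the optimal ratio up to universal constants, in the worst case over domains and parameters. For convex losses and fixed $p$, it is $\Theta(1)$ if $p<2$, $\Theta(\sqrt{\log\log T})$ if $p=2$, and $\Theta(\sqrt{\log T})$ if $p>2$. For strongly convex or exp-concave losses, it stays bounded in $T$ for each finite $p$, and grows like $p\log\log p/\log p$ until it reaches $\log T/\log\log T$. We also characterize the convex penalties of the segment regrets that admit a bounded ratio. The lower bounds are one-dimensional, and a single algorithm attains all the upper bounds.

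## 1. Introduction

In online convex optimization (OCO), a learner picks $\mathbf x_t$ from a convex set $\mathcal X\subseteq\mathbb R^d$ in each round $t\in[T]$, and then observes a convex loss $f_t$. Its regret on an interval $I\subseteq[T]$ is

$$R(I)\triangleq\sum_{t\in I}f_t(\mathbf x_t)-\min_{\mathbf x\in\mathcal X}\sum_{t\in I}f_t(\mathbf x).$$

Let $G$ bound the gradients and let $D$ be the diameter of $\mathcal X$. An algorithm started at the beginning of $I$ achieves $R(I)=O(a\rho(|I|))$, with $a$ and $\rho$ as follows (Zinkevich, 2003; Hazan et al., 2007). The growth in $|I|$ is known to be optimal.

| Losses | $a$ | $\rho(n)$ |
|---|---|---|
| convex | $GD$ | $\sqrt n$ |
| $\lambda$-strongly convex | $G^2/\lambda$ | $\ln(en)$ |
| $\alpha$-exp-concave | $d(1/\alpha+GD)$ | $\ln(en)$ |

We call the last two classes *curved*. In a changing environment, the learner does not know which intervals matter.

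### 1.1. Between Switching Regret and Adaptive Regret

Strongly adaptive algorithms bound $R(I)$ on every interval. They achieve $O(\sqrt{|I|\log T})$ for convex losses (Daniely et al., 2015; Jun et al., 2017) and $O(\log T)$ for curved losses (Hazan & Seshadhri, 2009). Switching regret only concerns the sum $\sum_{I\in\mathcal S}R(I)$, where the *segmentation* $\mathcal S$ is a partition of $[T]$ into intervals.

Pasteris et al. (2024) bounded this sum by $O(\sum_I\sqrt{|I|})$ for convex losses, for all $\mathcal S$ at once. For curved losses, Yang et al. (2026) obtained $O(\sum_I\log^2|I|)$ up to $\log\log T$ factors, against a lower bound of $\Omega(\sum_I\log|I|)$. They explain the gain over adaptive algorithms by the fact that $\log T$ is the cost of handling every interval.

A bound on the sum allows the regret to be concentrated on a few segments, and even to be cancelled by negative regret elsewhere. We ask how much of this can be excluded before the dependence on $T$ returns. Write $R^+=\max\{R,0\}$, and let $\|v_I\|_p$ denote the $\ell_p$ norm of a family $(v_I)_{I\in\mathcal S}$.

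The **price** $\kappa_p(T)$ of a class of losses is the infimum of all $\kappa$ with the following property. For every domain and all parameter values, some algorithm guarantees

$$\|R^+(I)\|_p\le\kappa\, a\,\|\rho(|I|)\|_p\quad\text{for all loss sequences and all }\mathcal S.\tag{1}$$

At $p=1$, (1) is an optimal switching regret bound without cancellation. At $p=\infty$, it says that $R(I)\le\kappa a\rho(|I|)$ on every interval, because any interval can be completed to a segmentation by singletons.

Below, $\asymp$ hides universal constants only, and $1/0=\infty$.

**Theorem 1.** *For convex losses under Assumptions 1 and 2, and all $T\ge1$ and $p\in[1,\infty]$, we have $\kappa_p(T)\asymp\sqrt{L_p}$, where*

$$L_p=\ln(eM_p)+\Big(1-\frac2p\Big)_+\ln T,\qquad M_p=\min\Big\{\ln(eT),\frac1{(2-p)_+}\Big\}.$$

**Theorem 2.** *For either curved class under Assumptions 1 and 2, and all $T\ge1$ and $p\in[1,\infty]$,*

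$$\kappa_p(T)\asymp\frac{H_p}{\ln(eH_p)},\qquad H_p=\min\{p\ln\ln(16p),\ \ln(eT)\}.$$

**Remark.** For fixed $p$ and $T\to\infty$, the prices are as follows.

| | $1\le p<2$ | $p=2$ | $2<p<\infty$ | $p=\infty$ |
|---|---|---|---|---|
| convex | $\Theta(1)$ | $\Theta(\sqrt{\log\log T})$ | $\Theta(\sqrt{\log T})$ | $\Theta(\sqrt{\log T})$ |
| curved | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(\log T/\log\log T)$ |

In particular, the minimax value of $\max_{\mathcal S}\sum_IR^+(I)^2$ for convex losses is $\Theta(G^2D^2T\log\log T)$.

Powers are not the only way to emphasize bad segments. A *penalty* is a convex nondecreasing function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0<\Phi(1)$. We call it **free** for a class if there is a constant $C_\Phi$ such that, for every horizon, domain and parameter values, some algorithm guarantees

$$\sum_{I\in\mathcal S}\Phi\Big(\frac{R^+(I)}{C_\Phi\,a}\Big)\le\sum_{I\in\mathcal S}\Phi(\rho(|I|))\quad\text{for all loss sequences and all }\mathcal S.\tag{2}$$

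**Theorem 3.** *Under Assumptions 1 and 2, the following hold for every penalty $\Phi$.*

1. *It is free for convex losses if and only if there are $q<2$ and $A\ge1$ such that*
$$\Phi(sx)\le As^q\,\Phi(x)\quad\text{for all }s,x\ge1.\tag{3}$$
2. *It is free for either curved class if and only if $\limsup_{x\to\infty}x^{-1}\ln\Phi(x)<\infty$.*

**Remark.** Curvature moves the boundary from quadratic growth to exponential growth. For convex losses, even a penalty that grows like $x^2/\ln^{100}x$ is not free.

### 1.2. Technical Challenges and Our Contributions

There are two difficulties.

- **Lower bounds.** The existing lower bounds for switching regret reveal the segmentation to the learner, so they cannot show that any price exceeds a constant. At $p=2$, no single interval or time scale is responsible for the price. A constant fraction of the horizon must be covered by bad segments, although the learner can react to any trend it sees.
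- **Upper bounds.** The recursion over the segment tree used by Pasteris et al. and Yang et al. adds signed regrets. We need to control every subfamily of segments, with no credit from the omitted ones.

For the first difficulty, we plant a trend at a random one of many time scales, so that the learner cannot tell which way to move. For the second, we aggregate over all families of disjoint intervals, and charge each interval for its distance from the previous one.

**Closest earlier work.** The column $p=\infty$ is essentially known. Its upper bounds follow from the adaptive algorithms above, together with $R(I)\le GD|I|$. Daniely & Mansour (2019) prove the $\sqrt{\log T}$ lower bound, and Adamskiy et al. (2016) characterize adaptive regret for mixable losses. For $p<\infty$, the best earlier bounds on (1) that we know are those inherited from $p=\infty$.

For a learner that always plays $0$ against random signs, the case $p=2$ is the square variation of a random walk. This is of order $T\log\log T$ (Qian, 1998; Lewko & Lewko, 2011). Our lower bound shows that no learner does better.

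Our tools have classical sources. Mixtures over scales come from adaptive hypothesis testing (Spokoiny, 1996), and the trade-off between delay and false alarms comes from change detection (Lorden, 1971). The algorithm combines Prod (Cesa-Bianchi et al., 2007), mixtures of learning rates (Koolen & van Erven, 2015), and priors on sleeping patterns (Koolen et al., 2012). It also uses heavy-tailed run-length priors (Willems, 1996; Koolen & de Rooij, 2013).

At $p=1$, Theorem 2 closes the logarithmic gap left by Yang et al., though with more experts. For the signed sum, run-length priors already yield this, and we do not count it as a contribution.

**Organization.** Section 2 fixes assumptions and notation. Section 3 presents the hard instances, the algorithm and its analysis. Section 4 concludes, and Appendix A contains the proofs.

## 2. Preliminaries

### 2.1. Assumptions

**Assumption 1.** *Every $f_t$ is convex, and $\|\nabla f_t(\mathbf x)\|\le G$ on $\mathcal X$.*

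**Assumption 2.** *The set $\mathcal X$ is compact and convex, with diameter $D>0$.*

The learner knows $T$, $G$, $D$ and $\mathcal X$. The letters $c,C$ denote positive universal constants, which may change between occurrences.

Strong convexity implies $\lambda D\le2G$. Hence, in all three classes,

$$R(I)\le GD|I|\le2a|I|.\tag{4}$$

For curved losses, define

$$\eta^*=\frac{\lambda}{4G^2}\quad\text{or}\quad\eta^*=\frac14\min\Big\{\frac1{4GD},\alpha\Big\},$$

respectively. Then $1/(16a)\le\eta^*\le1/(2GD)$. Moreover, for all $\mathbf x,\mathbf y\in\mathcal X$,

$$f_t(\mathbf x)-f_t(\mathbf y)\le r-\eta^*r^2,\qquad r=\langle\nabla f_t(\mathbf x),\mathbf x-\mathbf y\rangle.\tag{5}$$

For strongly convex losses this follows from $|r|\le G\|\mathbf x-\mathbf y\|$. For exp-concave losses it is Lemma 3 of Hazan et al. (2007).

We use three standard expert-algorithms. Online gradient descent (OGD) with step size $D/(G\sqrt n)$ has regret at most $GD\sqrt n$ over $n$ rounds. OGD with step sizes $1/(\lambda t)$ and the online Newton step (ONS) have regret at most $Ca\ln(en)$ over their first $n$ rounds, for every $n$, in their respective curved classes (Hazan et al., 2007, Theorems 1 and 2).

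It suffices to prove lower bounds for deterministic learners. Given a randomized learner, playing $\mathbb E\,\mathbf x_t$ is deterministic and has regret at most $\mathbb E R(I)$ on every interval. The left sides of (1) and (2) are convex and nondecreasing in the regrets. So, by Jensen's inequality, our lower bounds also hold in expectation for randomized learners, with the losses and the segmentation fixed in advance.

### 2.2. Segment Tree: Notations and Definitions

A *dyadic interval of level $k$* has the form $[(i-1)2^k+1,\,i2^k]$. Any two dyadic intervals are nested or disjoint.

Following Pasteris et al. (2024), the *fundamental intervals* of a segment $I$ are its maximal dyadic subintervals. They partition $I$. There are at most two per level, since among three of the same level, the middle one would have its parent inside $I$. We write $\mathcal F_k$ for the fundamental intervals of level $k$, taken over all segments of $\mathcal S$.

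## 3. Our Approach

### 3.1. Three Hard Instances

We use two one-dimensional games.

- In the **linear game**, $\mathcal X=[-1,1]$ and $f_t(x)=g_tx$ with $g_t\in\{\pm1\}$. Here $a=2$.
- In the **quadratic game**, $\mathcal X=[0,1]$ and $f_t(x)=\frac12(x-y_t)^2$ with $y_t\in\{0,1\}$. It lies in both curved classes, with $G=D=\lambda=\alpha=1$ and $1\le a\le2$.

The first lemma says that a learner cannot attend to many time scales at once.

**Lemma 1.** *There is a universal constant $\nu_0$ with the following property. Let $\nu\ge\nu_0$, let $N$ be a power of two, and let $\mathcal K$ be a set of $2\nu$ levels $k$ with $2^k\le N$. For every deterministic learner in the linear game, there are $N$ losses and disjoint dyadic intervals with levels in $\mathcal K$ that cover at least $N/8$ rounds, such that each of these intervals $B$ satisfies*

$$R(B)\ge\tfrac16\sqrt{|B|\ln\nu}.$$

**Remark.** With $\nu\asymp\log T$, a constant fraction of all rounds lies in segments whose regret is $\Omega(\sqrt{\log\log T})$ times the static rate.

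The next two lemmas say that a learner who reacts quickly on short intervals pays for false alarms on long ones.

**Lemma 2.** *Let $16\le\nu\le n$ be integers. Suppose a deterministic learner in the linear game guarantees $R(I)\le\kappa\sqrt{|I|}$ for all intervals $I\subseteq[\nu n]$ with $|I|\ge n$. Then $\kappa\ge\sqrt{(\ln\nu)/24}$.*

**Lemma 3.** *Let $1\le n\le N$. For every deterministic learner in the quadratic game, there are $N$ losses for which at least one of the following holds:*

1. *some interval of length $n$ has regret at least $n/32$;*
2. *$R([N])\ge2^{-n}\lfloor N/n\rfloor/32$.*

### 3.2. Aggregating over Families of Intervals

A *plan* $\theta$ is a list of disjoint intervals $J_1<\dots<J_m$ in $[T]$, with $m\ge1$. Each $J_i$ carries a rate $\eta_i\in(0,1/(2GD)]$ and an expert started at its first round. For $t\in J_i$, set $\eta_{t,\theta}=\eta_i$ and let $\mathbf x_{t,\theta}$ be that expert's decision. In all other rounds, $\eta_{t,\theta}=0$ and $\mathbf x_{t,\theta}\in\mathcal X$ is arbitrary.

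Let $\tau_i$ be the right endpoint of $J_i$, and put $\tau_0=0$ and $\Delta_i=\tau_i-\tau_{i-1}$. We use two families of plans, each with a prior $\pi$.

**Curved plans.** The intervals are arbitrary, all rates equal $\eta^*$, and the experts are OGD or ONS. The prior is

$$\pi(\theta)=\prod_{i=1}^m\frac1{2\Delta_i^2(\Delta_i+1)}.$$

**Convex plans.** Let $K=\lfloor\log_2T\rfloor$. All intervals are dyadic, of one common level $k\le K$, and the experts are OGD tuned to length $2^k$. The rates are $\eta_i=v_i/(2GD\,2^{k/2})$ with integers $1\le v_i\le2^{k/2}$. With $\delta_i=\Delta_i/2^k$, the prior is

$$\pi(\theta)=2^{-(K-k+1)}\prod_{i=1}^m\frac{2^{-v_i}}{2\delta_i(\delta_i+1)}.$$

Both priors have total mass at most one. Indeed, each factor of a product sums to at most $1/2$ over its choices. In the curved case, these choices are $\Delta_i\ge1$ and $1\le|J_i|\le\Delta_i$.

> **Algorithm 1.** Set $w_{1,\theta}=\pi(\theta)$. For $t=1,\dots,T$:
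> 1. Play $\mathbf x_t=\sum_\theta w_{t,\theta}\eta_{t,\theta}\mathbf x_{t,\theta}\big/\sum_\theta w_{t,\theta}\eta_{t,\theta}$.
> 2. Observe $f_t$, and set $r_{t,\theta}=\langle\nabla f_t(\mathbf x_t),\mathbf x_t-\mathbf x_{t,\theta}\rangle$.
> 3. Set $w_{t+1,\theta}=w_{t,\theta}(1+\eta_{t,\theta}r_{t,\theta})$, and update the experts.

**Theorem 4.** *Under Assumptions 1 and 2, Algorithm 1 with the plans of the relevant class attains the upper bounds of Theorems 1–3, for all $p$ and all free penalties simultaneously.*

**Remark.** The priors factor over consecutive intervals, so dynamic programming over endpoints evaluates Step 1 with a number of operations polynomial in $T$. We do not match the $O(\log T)$ cost per round of Yang et al.

### 3.3. Analysis

Step 1 ensures $\sum_\theta w_{t,\theta}\eta_{t,\theta}r_{t,\theta}=0$, so the total weight never changes and $w_{T+1,\theta}\le1$. Also, $|\eta_{t,\theta}r_{t,\theta}|\le1/2$, and $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$. Thus every plan satisfies

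$$\sum_{i=1}^m\sum_{t\in J_i}\big(\eta_ir_{t,\theta}-\eta_i^2r_{t,\theta}^2\big)\le\ln\frac1{\pi(\theta)}.\tag{6}$$

We begin with curved losses.

**Lemma 4.** *There is a universal constant $C_1\ge2$ such that, for curved losses and all disjoint intervals $J_1<\dots<J_m$,*

$$\sum_{i=1}^mR(J_i)\le C_1a\sum_{i=1}^m\ln(e\Delta_i).$$

**Lemma 5.** *For curved losses, let $Y_I=R^+(I)/(C_1a)$, and let $Z$ satisfy $\Pr(Z>z)=1/(1+e^z)$. For every $\mathcal S$ and every convex nondecreasing $\Phi$ with $\Phi(0)=0$,*

$$\sum_{I\in\mathcal S}\Phi(Y_I)\le\sum_{I\in\mathcal S}\mathbb E\,\Phi\big((\rho(|I|)+Z)_+\big).$$

**Remark.** For every penalty, not knowing the segmentation is thus no worse than adding logistic noise to each static bound, up to a constant factor.

For convex losses, we first treat one level of the tree and then combine the levels. Put $z_B=R^+(B)/(GD\sqrt{|B|})$.

**Lemma 6.** *For convex losses, every $\mathcal S$, every level $k\le K$ and every $h\ge1$,*

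$$\sum_{B\in\mathcal F_k}(z_B^2-320h)_+\le224\sum_{I\in\mathcal S}\ln\big(1+|I|2^{-k}e^{-h}\big).$$

**Lemma 7.** *Let a penalty $\Phi$ satisfy (3) with some $q\in[1,2]$. For convex losses, every $\mathcal S$ and every $L\ge1$, there are numbers $\xi_I\ge0$ such that*

$$\frac{R^+(I)}{GD}\le C\sqrt{L|I|}+13\xi_I,\qquad\sum_{I\in\mathcal S}\Phi(\xi_I)\le CA^2M_q\,e^{-L/3}\sum_{I\in\mathcal S}\Phi(\sqrt{|I|}).$$

### 3.4. A Universal Strategy

The class and its modulus need not be known. Give the convex plans prior weight $1/3$. For each $j\in[K]$, put $\eta^{(j)}=2^{-j}/(GD)$ and add two copies of the curved plans with rate $\eta^{(j)}$. Each copy has prior weight $1/(3j(j+1))$. One uses OGD with modulus $4G^2\eta^{(j)}$, and the other uses ONS with modulus $4\eta^{(j)}$.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold. Algorithm 1 with this prior attains the upper bounds of Theorems 1–3 for each class that contains the whole loss sequence. It does not use the class, $\lambda$, $\alpha$, $p$ or $\Phi$.*

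## 4. Conclusion

Horizon-free switching regret survives the removal of cancellation and a much heavier weighting of bad segments. Among powers, it survives exactly those below two for convex losses, and all finite ones for curved losses. Our lower bounds use dimension one and parameters of constant size, so they leave open the price for exp-concave losses in each fixed large dimension. It is also open whether the upper bounds can be attained in $O(\log T)$ time per round.

## References

- Adamskiy, Koolen, Chernov, Vovk. A closer look at adaptive regret. *JMLR*, 2016.
- Cesa-Bianchi, Mansour, Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- Daniely, Gonen, Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.
- Daniely, Mansour. Competitive ratio versus regret minimization: achieving the best of both worlds. arXiv:1904.03602, 2019.
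- Hazan, Agarwal, Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- Hazan, Seshadhri. Efficient learning algorithms for changing environments. *ICML*, 2009.
- Jun, Orabona, Wright, Willett. Improved strongly adaptive online learning using coin betting. *AISTATS*, 2017.
- Koolen, Adamskiy, Warmuth. Putting Bayes to sleep. *NeurIPS*, 2012.
- Koolen, de Rooij. Universal codes from switching strategies. arXiv:1311.6536, 2013.
- Koolen, van Erven. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.
- Lewko, Lewko. An exact asymptotic for the square variation of partial sum processes. arXiv:1106.0783, 2011.
- Lorden. Procedures for reacting to a change in distribution. *Ann. Math. Statist.*, 1971.
- Pasteris, Hicks, Mavroudis, Herbster. Online convex optimisation: the optimal switching regret for all segmentations simultaneously. arXiv:2405.20824, 2024.
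- Qian. The $p$-variation of partial sum processes and the empirical process. *Ann. Probab.*, 1998.
- Spokoiny. Adaptive hypothesis testing using wavelets. *Ann. Statist.*, 1996.
- Willems. Coding for a binary independent piecewise-identically-distributed source. *IEEE Trans. Inf. Theory*, 1996.
- Yang, Wang, Wan, Zhang. Logarithmic switching regret for online convex optimization. *ICML*, 2026.
- Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A. Proofs

### A.1. Proof of Lemma 1

Discard the lowest $\nu$ levels of $\mathcal K$. Put $L=\frac12\ln\nu$ and $\epsilon_k=\sqrt{L2^{-k}}$. Each remaining level has $k\ge\nu$, so $\epsilon_k\le1$. Call a dyadic interval $B$ of a remaining level *bad* if $R(B)\ge\frac14\sqrt{L|B|}$. This threshold is at least the one in the lemma.

Let $P$ be uniform on $\{\pm1\}^N$. For $B$ of level $k$ and $\sigma\in\{\pm1\}$, let $Q_{B,\sigma}$ have density $\prod_{t\in B}(1+\sigma\epsilon_kg_t)$ with respect to $P$. Let $B_k(t)$ be the interval of level $k$ that contains $t$, and define

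$$\bar Q_{t,\sigma}=\frac1\nu\sum_kQ_{B_k(t),\sigma}.$$

**The mixture is close to $P$.** The intervals $B_k(t)$ are nested. Using $e^{Lv}-1\le ve^L$ for $v\in[0,1]$, we obtain

$$\chi^2(\bar Q_{t,\sigma}\|P)=\frac1{\nu^2}\sum_{k,k'}\Big[(1+\epsilon_k\epsilon_{k'})^{2^{\min\{k,k'\}}}-1\Big]\le\frac{e^L}{\nu^2}\sum_{k,k'}2^{-|k-k'|/2}\le\frac6{\sqrt\nu}.$$

So the total variation distance between $\bar Q_{t,\sigma}$ and $P$ is at most $\delta=2\nu^{-1/4}$.

**A planted interval is often bad.** Put $b_{B,\sigma}=|B|^{-1}\sum_{t\in B}(1+\sigma x_t)\in[0,2]$. Comparing with the decision $-\sigma$ gives

$$R(B)\ge\sum_{t\in B}g_t(x_t+\sigma)=\sqrt{L|B|}\,b_{B,\sigma}+W,\qquad W=\sum_{t\in B}(g_t-\sigma\epsilon_k)(x_t+\sigma).$$

Under $Q_{B,\sigma}$, the variable $W$ is a sum of martingale differences with $\mathbb EW^2\le4|B|$. Any $b\in[0,2]$ satisfies $\Pr(b\ge\frac12)\ge\frac12\mathbb Eb-\frac14$. Chebyshev's inequality therefore yields

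$$Q_{B,\sigma}(B\text{ is bad})\ge\tfrac12\mathbb E_{Q_{B,\sigma}}b_{B,\sigma}-\tfrac14-64/L.\tag{7}$$

Now average over independent uniform choices of $t$, $k$ and $\sigma$, with $B=B_k(t)$. Given $B$, the round $t$ is uniform on $B$. Hence

$$\operatorname*{avg}_{t,k,\sigma}\mathbb E_{Q_{B,\sigma}}b_{B,\sigma}=\operatorname*{avg}_{t,\sigma}\mathbb E_{\bar Q_{t,\sigma}}(1+\sigma x_t)\ge\operatorname*{avg}_{t,\sigma}\mathbb E_P(1+\sigma x_t)-2\delta=1-2\delta.$$

The average of the left side of (7) is thus at least $\frac14-\delta-64/L$.

**Bad intervals cover many rounds under $P$.** Let $E_t$ be the event that some bad interval contains $t$. Then

$$P(E_t)\ge\bar Q_{t,\sigma}(E_t)-\delta\ge\operatorname*{avg}_kQ_{B_k(t),\sigma}(B_k(t)\text{ is bad})-\delta.$$

Averaging over $t$ and $\sigma$ gives $N^{-1}\sum_tP(E_t)\ge\frac14-2\delta-64/L$. This is at least $\frac18$ when $\nu_0$ is large enough. So on some sign sequence, the bad intervals cover at least $N/8$ rounds. The maximal bad intervals are disjoint and cover the same rounds. ∎

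### A.2. Proof of Lemma 2

Put $L=(\ln\nu)/24$ and $\epsilon=\sqrt{L/n}\le\frac12$, and suppose that $\kappa<\sqrt L$. Split $[\nu n]$ into blocks $B_1,\dots,B_\nu$ of length $n$, and set $b_i=n^{-1}\sum_{t\in B_i}(1+x_t)\in[0,2]$.

Under $P$, let the signs be independent with mean $\epsilon$. Comparing with the decision $-1$ gives

$$\epsilon n\sum_i\mathbb E_Pb_i\le\mathbb E_PR([\nu n])\le\kappa\sqrt{\nu n}.$$

So some block has $\mathbb E_Pb_i\le\nu^{-1/2}$. Let $Q$ change the mean on this block to $-\epsilon$. Then

$$\mathbb E_P\Big(\frac{dQ}{dP}\Big)^2=\Big(1+\frac{4\epsilon^2}{1-\epsilon^2}\Big)^n\le e^{6L}=\nu^{1/4}.$$

By Cauchy–Schwarz and $b_i^2\le2b_i$, we get $\mathbb E_Qb_i\le\sqrt{2\nu^{-1/4}}\le1$. Comparing with the decision $+1$ now gives

$$\mathbb E_QR(B_i)\ge\epsilon n(2-\mathbb E_Qb_i)\ge\sqrt{Ln}>\kappa\sqrt n,$$

which is a contradiction. ∎

### A.3. Proof of Lemma 3

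Suppose the first alternative never occurs. Draw the labels independently and uniformly, and consider $\lfloor N/n\rfloor$ disjoint blocks of length $n$.

A block consists entirely of ones with probability $2^{-n}$. Its regret is then $\frac12\sum(1-x_t)^2<n/32$, so some round of the block has $x_t>3/4$. Comparing with the decision $1/2$, we obtain

$$\mathbb ER([N])\ge\tfrac12\sum_{t=1}^N\mathbb E\big(x_t-\tfrac12\big)^2\ge2^{-n}\lfloor N/n\rfloor/32.$$

Some label sequence attains this bound. ∎

### A.4. Proof of Lemma 4

Apply (6) to the curved plan with intervals $J_1,\dots,J_m$. By (5), the learner's total excess loss over the experts on these intervals is at most

$$\frac1{\eta^*}\ln\frac1{\pi(\theta)}\le16a\cdot3\sum_i\ln(e\Delta_i).$$

The expert on $J_i$ has regret at most $Ca\ln(e|J_i|)\le Ca\ln(e\Delta_i)$. Adding these bounds proves the lemma. ∎

### A.5. Proof of Lemma 5

Fix $s\ge0$, and apply Lemma 4 to the segments with $Y_I>s$. The stretches $(\tau_{i-1},\tau_i]$ are disjoint unions of segments. We have $\ln(e\Delta)-s\le\ln(1+\Delta e^{1-s})$, and the right side is subadditive in $\Delta$. Hence

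$$\sum_I(Y_I-s)_+\le\sum_I\ln\big(1+|I|e^{1-s}\big)=\sum_I\mathbb E\big(\rho(|I|)+Z-s\big)_+.$$

The equality uses $\mathbb E(Z-u)_+=\ln(1+e^{-u})$.

Every $\Phi$ in the lemma can be written as $\Phi(y)=\int_{[0,\infty)}(y-s)_+\,\mu(ds)$ for a nonnegative measure $\mu$. Integrating the last display against $\mu$ completes the proof. ∎

### A.6. Proof of Lemma 6

Let $B_1<\dots<B_m$ be the members of $\mathcal F_k$ with $z_B^2>320h$. We may assume $m\ge1$. Write $z_i=z_{B_i}$. By (4), $z_i\le2^{k/2}$, so the choices $v_i=\lfloor z_i\rfloor\ge z_i/2$ define a convex plan $\theta$.

Convexity and the OGD bound give $\sum_{t\in B_i}r_{t,\theta}\ge(z_i-1)GD\,2^{k/2}$. Therefore

$$\sum_{t\in B_i}\big(\eta_ir_{t,\theta}-\eta_i^2r_{t,\theta}^2\big)-v_i\ln2\ \ge\ \frac{v_i(z_i-1)}2-\frac{v_i^2}4-v_i\ln2\ \ge\ \frac{v_i^2}8-3\ \ge\ \frac{z_i^2}{32}-3.$$

We insert this in (6) and use $2^{K-k}\le T2^{-k}$, which gives

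$$\frac1{32}\sum_iz_i^2\le7m+\ln(T2^{-k})+2\sum_i\ln\delta_i.\tag{8}$$

This remains true if the prior is multiplied by $1/3$, because $3+\ln4+\ln2+\ln3<7$.

Put $\ell=\sum_I\ln(1+|I|2^{-k}e^{-h})$. Subadditivity of $\ln(1+\cdot)$ gives $\ln(T2^{-k})\le h+\ell$.

A segment contains at most two of the endpoints $\tau_i$, so it meets at most three of the stretches $(\tau_{i-1},\tau_i]$. Subadditivity then gives

$$\sum_i\ln\delta_i\le mh+\sum_i\ln(1+\delta_ie^{-h})\le mh+3\ell.$$

The right side of (8) is therefore at most $10mh+7\ell$. Multiplying by $32$ and subtracting $320mh$ proves the lemma. ∎

### A.7. Proof of Lemma 7

Let $B$ be a fundamental interval of $I$ with level $k$. Its *depth* is $j(B)=\lfloor\log_2|I|\rfloor-k\ge0$. A segment has at most two fundamental intervals of depth $j$, each of length at most $2^{-j}|I|$.

Put $\omega_B=(z_B^2-320(L+j(B)))_+$. Let $u_B=\sqrt{\omega_B}$ if $\omega_B\ge1$, and $u_B=0$ otherwise. Then

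$$z_B\le\sqrt{320(L+j(B))}+1+u_B.$$

Regret is subadditive over the fundamental intervals of $I$, so

$$\frac{R^+(I)}{GD}\le\sum_B\sqrt{|B|}\,z_B\le C\sqrt{L|I|}+13\xi_I,\qquad\xi_I\triangleq\frac1{13}\sum_B\sqrt{|B|}\,u_B.$$

The weights $\gamma_B=2^{-j(B)/4}$ sum to at most $13$ within a segment. Apply Jensen's inequality, using $\Phi(0)=0$. Then apply (3) with $s=u_B/\gamma_B$, which is at least $1$ whenever $u_B\ne0$. Since $q\le2$, we get

$$\Phi(\xi_I)\le\sum_B\frac{\gamma_B}{13}\Phi\Big(\frac{u_B\sqrt{|B|}}{\gamma_B}\Big)\le A\sum_B2^{j(B)/4}\,\omega_B\,\Phi(\sqrt{|B|}).$$

Sum over the segments, group the terms by depth $j$ and level $k$, and use Lemma 6 with $h=L+j$. This yields

$$\sum_I\Phi(\xi_I)\le CA\sum_{j\ge0}2^{j/4}\sum_I\sum_{k=0}^K\Phi(2^{k/2})\ln\big(1+|I|2^{-k}e^{-L-j}\big).\tag{9}$$

Fix $n=|I|$ and $h=L+j$, and split the innermost sum in two.

- If $2^k\le n$, convexity gives $\Phi(2^{k/2})\le(2^k/n)^{1/2}\Phi(\sqrt n)$. Since $\ln(1+v)\le3v^{1/3}$, these terms total at most $Ce^{-h/3}\Phi(\sqrt n)$.
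- If $2^k>n$, use (3) and $\ln(1+v)\le v$. These terms total at most $Ae^{-h}\Phi(\sqrt n)\sum_k(n/2^k)^{1-q/2}$. The last sum is at most $\min\{K+1,\,C/(2-q)\}\le CM_q$.

So the innermost sum in (9) is at most $CAM_qe^{-(L+j)/3}\Phi(\sqrt n)$. The series $\sum_j2^{j/4}e^{-j/3}$ converges, which proves the lemma. ∎

### A.8. Proof of Theorem 1

**Upper bound.** For $p\le2$, apply Lemma 7 with $\Phi(x)=x^p$, $q=p$, $A=1$ and $L=3L_p$. It gives $\|\xi_I\|_p\le C\|\sqrt{|I|}\|_p$.

For $p>2$, apply it with $\Phi(x)=x^2$ and $L=3L_p$. Here $M_2=M_p$, so

$$\|\xi_I\|_p\le\|\xi_I\|_2\le\big(CM_pe^{-L_p}T\big)^{1/2}\le CT^{1/p}\le C\big\|\sqrt{|I|}\big\|_p.$$

In both cases, the triangle inequality gives (1) with $\kappa=C\sqrt{L_p}$.

**Lower bound.** Suppose a learner satisfies (1) in the linear game. Choosing $g_t$ with $g_tx_t\ge0$ and using singletons shows that $\kappa\ge\frac12$. So it suffices to prove $\kappa^2\ge c\,u$ for each of the two terms $u$ of $L_p$, when that term exceeds a large constant.

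*The term $\ln(eM_p)$.* Set

$$K'=\big\lfloor\min\{\log_2T,\ 1/(2-p)_+\}\big\rfloor\ge M_p-2,\qquad N=2^{K'},\qquad\nu=\lfloor K'/2\rfloor.$$

After any fixed history, a learner continues as another learner. We may therefore apply Lemma 1 successively to $\lfloor T/N\rfloor$ windows of length $N$. The resulting intervals cover at least $T/16$ rounds. Complete them to a segmentation by singletons.

Let $p<\infty$. By the choice of $K'$, each selected interval has $|B|^{p/2}\ge|B|/\sqrt2$. So $U=\sum_B|B|^{p/2}$ is at least $T/23$, while the singletons contribute at most $T$. Now (1) gives

$$\tfrac16\sqrt{\ln\nu}\;U^{1/p}\le2\kappa\,(24U)^{1/p}.$$

Thus $\kappa\ge c\sqrt{\ln(eM_p)}$. For $p=\infty$, the longest selected interval gives the same conclusion.

*The term $(1-2/p)\ln T$, for $p>2$.* Set $n=\lceil T^{1/2+1/p}\rceil$ and $\nu=\lfloor T/n\rfloor$. Then $T^{1/2-1/p}/4\le\nu\le n$, and $\nu\ge16$ when this term is large.

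Complete any interval with $|I|\ge n$ by singletons. Since $n\ge T^{2/p}$, (1) gives

$$R(I)\le2\kappa\big(\sqrt{|I|}+T^{1/p}\big)\le4\kappa\sqrt{|I|}.$$

Lemma 2 yields $\kappa^2\ge c\ln\nu\ge c(1-2/p)\ln T$. ∎

### A.9. Proof of Theorem 2

Write $H=H_p\ge1$.

**Upper bound.** By (4), $Y_I\le|I|$. The function $x/\ln(ex)$ is nondecreasing on $[1,\infty)$, so

$$\min\{Y_I,H\}\le\frac H{\ln(eH)}\,\rho(|I|).\tag{10}$$

If $H=\ln(eT)$, Lemma 4 with $m=1$ gives $Y_I\le H$, and (10) finishes the proof. This case includes $p=\infty$.

Otherwise, $H=p\ln\ln(16p)$. Since $\Pr(Z>z)\le e^{-z}$,

$$\mathbb E(Z-H)_+^p\le e^{-H}\Gamma(p+1)\le e^{-H}p^p.$$

Apply Lemma 5 with $\Phi(y)=(y-H)_+^p$. Minkowski's inequality and $\rho\ge1$ give

$$\|(Y_I-H)_+\|_p\le\big\|\rho(|I|)+pe^{-H/p}\big\|_p\le\Big(1+\frac p{\ln(16p)}\Big)\|\rho(|I|)\|_p.$$

As $H\ge p$ and $\ln(eH)\le2\ln(16p)$, the last factor is at most $3H/\ln(eH)$. Adding (10) gives (1) with $\kappa=4C_1H/\ln(eH)$.

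**Lower bound.** In the quadratic game, choosing $|y_t-x_t|\ge\frac12$ and using singletons shows that $\kappa\ge\frac1{16}$. We may therefore assume that $H$ exceeds a large constant.

Put $N_0=\lfloor e^{H-2}\rfloor\le T$ and $n=\lfloor H/2\rfloor$. Partition $[T]$ into windows with lengths $N\in[N_0,2N_0)$, and apply Lemma 3 to them successively. Each window satisfies $\ln(eN)\le H$. We segment it according to the alternative that occurs.

- In the second alternative, the window is one segment. Its regret is at least $ce^{H/2}/H$, which is at least $cH\rho(N)$.
- In the first alternative, we use the interval of length $n$ and singletons. Within the window, $\|R^+(I)\|_p\ge n/32$ and $\|\rho(|I|)\|_p\le\ln(eH)+e^{H/p}$.

We claim that $e^{H/p}\le3\ln(eH)$. This is clear if $H\le p$. If $H>p$, the definition of $H$ gives $e^{H/p}\le\ln(16p)\le\ln(16H)\le3\ln(eH)$.

In every window, we thus have

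$$\|R^+(I)\|_p\ge\frac{cH}{\ln(eH)}\,\|\rho(|I|)\|_p.$$

Taking the $\ell_p$ norm over the windows preserves this inequality. Since $a\le2$, the lower bound follows. ∎

### A.10. Proof of Theorem 3

Convexity and $\Phi(0)=0$ give $\Phi(sx)\ge s\Phi(x)$ for $s\ge1$. In particular, $\Phi$ is strictly increasing on $[1,\infty)$.

**Convex losses, sufficiency.** We may assume $q\ge1$. As $M_q\le1/(2-q)$, we can choose $L$ in Lemma 7, depending only on $A$ and $q$, so that $\sum_I\Phi(\xi_I)\le\sum_I\Phi(\sqrt{|I|})$.

Let $C_\Phi=C\sqrt L+13$. Then $R^+(I)/(C_\Phi GD)$ is at most a convex combination of $\sqrt{|I|}$ and $\xi_I$, with coefficients that do not depend on $I$. Convexity of $\Phi$ gives (2).

**Convex losses, necessity.** Suppose (2) holds, and put $\psi(k)=2^{-k}\Phi(2^{k/2})$. Fix $\nu\ge\nu_0$ so large that $\beta=\sqrt{\ln\nu}/(12C_\Phi)>17$. We claim that

$$\text{for every }k\ge0\text{ there is }j\in[2\nu]\text{ with }\psi(k+j)<\psi(k)/2.\tag{11}$$

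Suppose (11) fails at $k$. Apply Lemma 1 with $T=N=2^{k+2\nu}$ and the levels $k+1,\dots,k+2\nu$. The selected intervals satisfy

$$U=\sum_B\Phi(\sqrt{|B|})\ge T\psi(k)/16>0.$$

Fill the remaining rounds with dyadic intervals of level $k$. These contribute at most $T\psi(k)\le16U$ to the right side of (2), which is therefore at most $17U$. The left side is at least $\sum_B\Phi(\beta\sqrt{|B|})\ge\beta U$. This contradiction proves (11).

Starting from any $k_0=k$, iterating (11) gives levels $k_0<k_1<\cdots$ with gaps at most $2\nu$ and $\psi(k_i)\le2^{-i}\psi(k)$. Given $k'\ge k$, take the first $i$ with $k_i\ge k'$. Then $i\ge(k'-k)/(2\nu)$ and $k_i-k'\le2\nu$. Monotonicity of $\Phi$ gives

$$\psi(k')\le4^\nu\psi(k_i)\le4^\nu\,2^{-(k'-k)/(2\nu)}\,\psi(k).$$

This is (3) with $q=2-1/\nu$ and $A=4^\nu$, when $x$ and $sx$ are powers of $\sqrt2$. In general, round $x$ down and $sx$ up to such powers. This at most doubles their ratio, so (3) holds with $A=4^{\nu+1}$.

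**Curved losses, sufficiency.** Suppose $\Phi$ grows at most exponentially. By dominated convergence, there is $\beta\ge2$ with $\mathbb E\,\Phi(2Z_+/\beta)\le\Phi(1)$. For every $\rho\ge1$,

$$\mathbb E\,\Phi\Big(\frac{(\rho+Z)_+}\beta\Big)\le\frac12\Phi\Big(\frac{2\rho}\beta\Big)+\frac12\mathbb E\,\Phi\Big(\frac{2Z_+}\beta\Big)\le\Phi(\rho).$$

Lemma 5, applied to $\Phi(\cdot/\beta)$, gives (2) with $C_\Phi=C_1\beta$.

**Curved losses, necessity.** Suppose (2) holds, and apply Lemma 3 with $T=N=4^n$.

With the one-segment segmentation, (2) implies $R([N])\le2C_\Phi\ln(eN)$. For large $n$, this excludes the second alternative. So some interval of length $n$ has regret at least $n/32$. Completing it by singletons gives

$$\Phi\Big(\frac n{64C_\Phi}\Big)\le\Phi(\ln(en))+4^n\Phi(1).$$

For large $n$, convexity makes the first term on the right at most half of the left side. Hence $\Phi(n/(64C_\Phi))\le2\cdot4^n\Phi(1)$ for all large $n$, and $\Phi$ grows at most exponentially. ∎

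### A.11. Proofs of Theorems 4 and 5

The upper bounds in A.8–A.10 use the algorithm only through Lemmas 4 and 6, which involve neither $p$ nor $\Phi$. This proves Theorem 4.

For Theorem 5, the combined prior has total mass at most one, so (6) holds. Lemma 6 is unchanged, as noted after (8). It remains to prove Lemma 4 with a larger universal constant $C_1$.

Let $j\ge1$ be the smallest integer with $\eta^{(j)}\le\eta^*$. Then $\eta^{(j)}\ge\eta^*/2$, so $GD\,2^j=1/\eta^{(j)}\le32a$.

If every $\Delta_i$ is at most $2^j$, then $R(J_i)\le GD|J_i|\le32a$ for each $i$, and the lemma follows.

Otherwise, $2^j<\Delta_i\le T$ for some $i$, so $j\in[K]$. Inequality (5) holds with $\eta^{(j)}$ in place of $\eta^*$. The modulus used by the corresponding experts is valid for the losses, and their regret is still at most $Ca\ln(en)$. The additional prior cost is

$$\ln(3j(j+1))\le2\ln(ej)\le2\ln(e\Delta_i).$$

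The argument of A.4 therefore applies with a larger universal constant. ∎
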